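# Honest Uncertainty Quantification of Stochastic Gradient Descent via Cheap Random Tilts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for stochastic gradient descent (SGD) are justified once the iterates have converged. Whether they have depends on the curvature of the objective and on the distance to its minimizer, which the user rarely knows. We show that two additional SGD runs, on the objective plus and minus a random linear function, can check this. They give a confidence ball that is valid for every convex objective, sample size, dimension and step size, given only a bound on the variance of the gradient noise. Three further runs give an interval for a coordinate and a bound on the optimality gap. On smooth strongly convex problems, all three have optimal size up to logarithms. Certifying the gap is essentially free, while certifying a coordinate or the distance must cost a factor $\sqrt d$. With a known Lipschitz constant for the Hessian and a fourth-moment bound, we obtain intervals that are valid at every sample size and have the Wald length asymptotically. With exact gradients, the method certifies accuracy on well-conditioned problems with a number of queries logarithmic in $d$, whereas every deterministic method needs more than $d$.

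## 1 Introduction

Many estimation and learning tasks take the form
$$\min_{x\in\mathbb R^d} H(x)=\mathbb E[h(x,\zeta)],$$
where $\zeta$ is a random observation. Given i.i.d. data and a stochastic (sub)gradient $g$, SGD iterates $x_t=x_{t-1}-\eta_tg(x_{t-1},\zeta_t)$ and reports the last iterate or an average.

We seek confidence statements about a minimizer $x^*$ that are *honest*: they hold with probability at least $1-\gamma$ at the actual sample size, however ill-conditioned the problem is and however far SGD is from convergence. An honest confidence set must sometimes be unbounded (Gleser and Hwang, 1987; Dufour, 1997). The task is to make it small on good problems without being told that the problem is good, while keeping the single pass and $O(d)$ memory of SGD.

### 1.1 Existing Methods and Challenges

Plug-in and batch-means estimators (Chen et al., 2020), random scaling (Lee et al., 2022) and the online bootstrap (Fang et al., 2018) rest on the central limit theorem of Polyak and Juditsky (1992). Our starting point is the work of Lam and Wang (2023), who show that a few bootstrap runs give asymptotically exact intervals without mixing-related tuning. They also document the limits of such a guarantee. In linear regression with condition number $10^3$, their two nominal 95% intervals cover at rates 73.5% and 82.5%. Replicates that share an unconverged component do not reveal it.

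Non-asymptotic theory quantifies this difficulty but does not remove it. The error bounds of Shao and Zhang (2022), Sheshukova et al. (2025) and Agrawalla et al. (2025) depend on the smallest curvature and the initial error. Those of Paul and Kuchibhotla (2026) depend on the unknown accuracy of the bootstrap approximation.

Computable finite-sample guarantees exist under other requirements. Accuracy certificates (Nemirovski et al., 2010) and their stochastic versions (Lan et al., 2012) need a bounded set known to contain $x^*$. Online-to-confidence-set conversions (Abbasi-Yadkori et al., 2012) need a correct linear model and a $d\times d$ matrix. Test inversion needs stored data and a search over $\mathbb R^d$.

The closest idea comes from numerical linear algebra. A few random projections estimate the norm of a fixed vector (Dixon, 1983; Kenney and Laub, 1994). Smetana et al. (2019) use this fact, together with random dual problems, to estimate the error of a linear solve without a stability constant. We know of no counterpart for general convex objectives, even without noise.

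### 1.2 Our Contributions

We introduce the *Cheap Tilted Bootstrap* (CTB), which uses convexity where the linear methods use an adjoint equation.

1. CTB is honest for all convex objectives and all tuning choices. It needs no curvature bound, radius, smoothness or burn-in (Theorem 1).
2. Its outputs are small when the problem permits (Theorem 2). Up to logarithms, no honest black-box method does better, even with unlimited memory and polynomially many passes (Theorem 3).
3. Given bounds on the variation of the Hessian and on fourth moments, honesty is compatible with the asymptotic Wald length (Theorem 4).
4. With exact gradients, randomization reduces the number of queries needed to certify a solution exponentially (Theorem 6).

Table 1 shows the resulting price of honesty.

| Quantity | Error of averaged SGD | Smallest honest bound |
|---|---|---|
| Optimality gap | $\sigma^2d/(\mu n)$ | $\sigma^2d/(\mu n)$ |
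| One coordinate | $\sigma/(\mu\sqrt n)$ | $\sigma\sqrt d/(\mu\sqrt n)$ |
| Distance to $x^*$ | $\sigma\sqrt d/(\mu\sqrt n)$ | $\sigma d/(\mu\sqrt n)$ |

*Table 1: Orders, up to logarithms, for a quadratic with Hessian $\mu I$ and noise variance of order $\sigma^2$ per coordinate, when $n\gtrsim d$. Honesty is required over all convex objectives.*

The paper is theoretical, and we have not optimized constants.

## 2 Methodology

Let $\hat x$ be a pilot solution, computed in any way from earlier data. A *tilted run* with tilt $\theta\in\mathbb R^d$ and gains $\eta_t>0$ processes $n$ new observations by
$$y_t=\hat x-\eta_tS_{t-1},\qquad g_t=g(y_t,\zeta_t),\qquad S_t=S_{t-1}+g_t-\theta,\qquad S_0=0. \tag{1}$$
With constant gain, this is ordinary SGD on $H-\langle\theta,\cdot\rangle$ started at $\hat x$. The run records three scalars:
$$a=\frac1n\sum_{t=1}^n\langle g_t,y_t-\hat x\rangle,\qquad e=\frac{\|S_n\|}{n},\qquad s^2=\frac1n\sum_{t=1}^n\|y_t-\hat x\|^2 .$$

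To first order, a multiplier bootstrap also tilts the objective by a random vector of order $n^{-1/2}$. We draw the tilt explicitly and isotropically. The run can then check, through $e$, whether its average gradient has actually reached the tilt.

**Algorithm 1: Cheap Tilted Bootstrap**

*Input:* pilot $\hat x$, noise bound $\sigma>0$, level $1-\gamma$, unit vector $v$, integer $B\ge1$, gains $\eta_t$, tilt sizes $\lambda,\tau>0$, and scale $r_0>0$.

1. Set $\delta=\gamma/5$ and $\nu=\sigma\sqrt{8/(n\delta)}$. Define $q$ by $(2\Phi(q)-1)^B=\delta$, where $\Phi$ is the standard normal distribution function.
2. Draw $z_1,\dots,z_B$ independently from $N(0,I_d)$. On the next $n$ observations, perform in parallel the $2B$ runs with tilts $\pm\lambda z_b$.
3. For run $j$, set $r_j=\infty$ if $\lambda q\le e_j+2\nu$. Otherwise set
$$r_j=\max\Big\{s_j,\ \frac{a_j}{\lambda q-e_j-2\nu}\Big\}.$$
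Let $\hat r=\max\{r_0,r_1,\dots,r_{2B}\}$. If $\hat r=\infty$, report trivial bounds and stop.
4. On $n$ further observations, perform the runs with tilts $\tau v$, $-\tau v$ and $0$. Let $U_+,U_-,U_0$ be their respective values of
$$U=a+(e+\nu)\hat r+\frac{\nu s^2}{2\hat r}.$$

*Output:* the radius $\hat r$; the interval $\mathcal I=\langle v,\hat x\rangle+[-U_-/\tau,\ U_+/\tau]$; and the average iterate $\bar y$ of the untilted run, with gap bound $\hat\varepsilon=U_0$.

As in the cheap bootstrap, $B=1$ is allowed, and increasing $B$ quickly reduces the penalty $1/q\le\delta^{-1/B}$.

## 3 Main Theoretical Guarantees

Write $\Psi(x)=H(x)-H(x^*)$ and $\Delta=x^*-\hat x$. Validity requires one assumption.

**Assumption 1.** $H$ is finite and convex, $x^*$ is a minimizer, and $\mathbb E g(x,\zeta)\in\partial H(x)$ for all $x$. In addition, one of the following holds.

- (a) $\operatorname{Cov}g(x,\zeta)\preceq\sigma^2I$ for every $x$.
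- (b) Each $h(\cdot,\zeta)$ is convex with subgradient $g(\cdot,\zeta)$, and $g(x^*,\zeta)$ has mean zero and covariance at most $\sigma^2I$.

Alternative (b) constrains the noise only at the optimum, so it includes least squares. Both alternatives allow heavy tails, nonsmooth losses and singular Hessians.

**Theorem 1.** *Under Assumption 1, for all $n$, $d$ and tuning parameters,*
$$\mathbb P\big(\|\hat x-x^*\|\le\hat r\ \text{ and }\ \langle v,x^*\rangle\in\mathcal I\big)\ge1-\gamma .$$
*Under alternative (a), the statement $\Psi(\bar y)\le\hat\varepsilon$ can be included in the same event.*

Repeating the algorithm with summable error levels therefore gives a valid stopping rule. The next assumption is used only to bound the size of the outputs.

**Assumption 2.** For some $\bar\sigma\ge\sigma$ and $L>0$, we have $\mathbb E\|g(x,\zeta)\|^2\le\bar\sigma^2+L\Psi(x)$ for all $x$.

This holds for Lipschitz losses. It also holds with $\bar\sigma^2=2d\sigma^2$ under (a) if $\nabla H$ is Lipschitz, and under (b) if the $\nabla h(\cdot,\zeta)$ are uniformly Lipschitz. We measure the sensitivity of the problem to a tilt by
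$$\omega(\theta)=\sup_x\{\langle\theta,x-x^*\rangle-\Psi(x)\},\qquad D(\theta)=\Psi(\hat x)+\omega(4\theta)+\omega(-4\theta).$$
Below, $C_0,C\ge1$ depend only on $B$ and $\gamma$, and are polynomial in $1/\gamma$ for fixed $B$. The value of $C$ may change between occurrences.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) Let $0<\Lambda\le\bar\sigma^2/(4L)$, and use $\eta_t=\Lambda/\bar\sigma^2$, $\lambda=C_0\bar\sigma/\sqrt n$ and $r_0=\sqrt n\Lambda/\bar\sigma$. Condition on $\hat x$ and the $z_b$. If $D(\theta)\le\Lambda$ for every tilt used, then with probability at least $1-\gamma$,*
$$\hat r\le C\sqrt n\Lambda/\bar\sigma,\qquad|\mathcal I|\le C\Lambda/\tau,\qquad\hat\varepsilon\le C\Lambda .$$

*(ii) Suppose $\bar\sigma^2=2d\sigma^2$, $\Psi(x)\ge\frac\mu2\|x-x^*\|^2$ for all $x$, and $n\ge64C_0Ld/\mu$. Put*
$$\Lambda=\frac{\sigma^2d\log(1+2d)}{\mu n},\qquad \eta_t=\frac{16}{\mu\,(n-t+n/(C_0d))},$$
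*and use $\lambda=C_0\sigma/\sqrt n$, $\tau=\sqrt{\mu\Lambda}$ and $r_0=\sqrt n\Lambda/\sigma$. If $\Psi(\hat x)\le\Lambda$, then with probability at least $1-\gamma$,*
$$\hat r\le\frac{C\sigma d\log(1+2d)}{\mu\sqrt n},\qquad|\mathcal I|\le C\sqrt{\Lambda/\mu},\qquad\hat\varepsilon\le C\Lambda .$$

Part (i) needs no curvature. If the minimizer is unique, convexity gives $\omega(\theta)=o(\|\theta\|)$ as $\theta\to0$. Any prescribed radius is then certified once $n$ is large and the pilot is accurate enough.

Part (i) also follows the spectrum of an ill-conditioned problem. Suppose $\Psi(x)\ge\frac12(x-x^*)^\top G(x-x^*)$ with $G\succ0$, so that $D(\theta)\le\Psi(\hat x)+16\theta^\top G^{-1}\theta$. Write $T=\operatorname{tr}G^{-1}$, and take $\Lambda=C\bar\sigma^2T/n$ and $\tau^2=\Lambda/(32v^\top G^{-1}v)$. If $n\ge CLT$ and $\Psi(\hat x)\le\Lambda/2$, then with probability at least $1-2\gamma$,
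$$\hat r\le\frac{C\bar\sigma T}{\sqrt n},\qquad|\mathcal I|\le C\bar\sigma\sqrt{\frac{T\,v^\top G^{-1}v}{n}},\qquad\hat\varepsilon\le\frac{C\bar\sigma^2T}{n}. \tag{2}$$

In part (ii) the gains *increase*. They drive $S_t$ toward zero at the final time, as in a Brownian bridge. This replaces the total noise level $\bar\sigma$ by the directional level $\sigma$.

The tuning involves unknown quantities, but a wrong guess never harms coverage. Appendix A.2 obtains the rates in (ii), up to powers of $\log n$, without knowledge of $\mu$ or $L$.

We now show that these sizes are necessary. A *black-box procedure* has $n$ observations and learns about the problem only by evaluating $h(x,\zeta_i)$ and $g(x,\zeta_i)$ at $N$ adaptively chosen pairs $(x,i)$. It may randomize and use unlimited memory.

**Theorem 3.** *Suppose a black-box procedure reports a ball of radius $\hat r$, an interval $\mathcal I$ for $\langle v,x^*\rangle$, or a point with gap bound $\hat\varepsilon$. Suppose the report is correct with probability at least $1-\gamma$ on every problem with Lipschitz gradients that satisfies both alternatives of Assumption 1.*

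*Run it on $h(x,\zeta)=\frac12x^\top Gx+\langle\zeta,x\rangle$, where $\zeta$ has mean zero and covariance at most $\sigma^2I/2$. Put $K^2=8\log(40N)$, and assume $G\succ0$ and $T=\operatorname{tr}G^{-1}\ge1024K^2\|G^{-1}\|$. Then with probability at least $0.9-2\gamma$, respectively,*
$$\hat r\ge\frac{c_0\sigma T}{K^2\sqrt n},\qquad|\mathcal I|\ge\frac{c_0\sigma}{K}\sqrt{\frac{T\,v^\top G^{-1}v}{n}},\qquad\hat\varepsilon\ge\frac{c_0\sigma^2T}{K^2n},$$
*where $c_0>0$ is an absolute constant.*

For $G=\mu I$ and $d\gtrsim\log N$, this matches Theorem 2(ii) up to logarithms. When $\bar\sigma\asymp\sigma$, it matches (2) for every admissible spectrum. The bounds grow with $\sigma$ even if $\zeta=0$, so some prior restriction on the noise is indispensable, as in Bahadur and Savage (1956).

The factor $\sqrt d$ for a coordinate comes from objectives whose Hessian changes abruptly. It disappears asymptotically if the user can exclude them.

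**Assumption 3.** For a known $M$, the Hessian of $H$ exists and is $M$-Lipschitz in operator norm. For all $x$ and all unit vectors $u$,
$$\big(\mathbb E\langle g(x,\zeta)-\nabla H(x),u\rangle^4\big)^{1/4}\le\sigma+M\|x-x^*\| .$$

**Theorem 4.** *There is a one-pass procedure with $O(d)$ memory and at most two gradient evaluations per observation, whose only problem constants are $\sigma$ and $M$, with the following properties.*

*(i) Under Assumptions 1 and 3, its interval $\mathcal J_n$ from $n$ observations contains $\langle v,x^*\rangle$ with probability at least $1-\gamma$, for every $n$ and $d$.*

*(ii) Fix a problem that also satisfies Assumption 2, is strongly convex, and has $\operatorname{Cov}g(x,\zeta)$ continuous at $x^*$, with value $\Sigma$. With $G=\nabla^2H(x^*)$,*
$$\sqrt n\,|\mathcal J_n|\to2\Phi^{-1}(1-\gamma/2)\sqrt{v^\top G^{-1}\Sigma G^{-1}v}\quad\text{in probability}.$$

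## 4 Ideas behind the Main Guarantees

Validity is proved in two steps. A tilted run bounds $\Delta$ in one direction, and a random direction sees a definite share of the length of $\Delta$. We then explain what such probing cannot see, which gives the lower bound. Theorems 2 and 4 are proved in Appendix A.

### 4.1 From Convexity to a Directional Bound

The following lemma is a stochastic accuracy certificate in the sense of Nemirovski et al. (2010) and Lan et al. (2012), applied to a tilted problem.

**Lemma 5.** *Under Assumption 1, fix $\hat x$, $\theta$ and $R>0$ with $R\ge\|\Delta\|$. With probability at least $1-\delta$, the run (1) satisfies*
$$\langle\theta,\Delta\rangle\le a+(e+\nu)R+\frac{\nu s^2}{2R}.$$
*Under alternative (a), $\frac1n\sum_t\Psi(y_t)$ can be added to the left side.*

**Proof.** Under (a), let $\xi_t$ be $g_t$ minus its conditional mean given the past. Then $\langle g_t-\xi_t,y_t-x^*\rangle\ge\Psi(y_t)\ge0$. Under (b), let $\xi_t=g(x^*,\zeta_t)$. The same inner product is then nonnegative by monotonicity of subgradients. With $W=-\sum_t\langle\xi_t,y_t-x^*\rangle$,
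$$\frac1n\sum_t\langle g_t-\xi_t,y_t-x^*\rangle=a-\Big\langle\theta+\frac{S_n}n,\Delta\Big\rangle+\frac Wn\le a-\langle\theta,\Delta\rangle+eR+\frac Wn .$$

The variable $W$ is a sum of martingale differences, and the sum $V$ of their conditional variances is at most $2n\sigma^2(s^2+R^2)$. The inequality of Dubins and Savage (1965) states that any such sum satisfies $\mathbb P(W\ge\alpha+\beta V)\le1/(1+\alpha\beta)$ for $\alpha,\beta>0$.

Take $\alpha=n\nu R/2$ and $\beta=\nu/(4\sigma^2R)$. Then $\alpha\beta=1/\delta$ and $\alpha+\beta V\le n\nu(R+s^2/(2R))$. ∎

### 4.2 From a Random Direction to a Confidence Ball

Classical certificates take $R$ to be a known radius. We take $R$ to be the unknown distance itself, and solve for it.

**Proof of Theorem 1.** Condition on $\hat x$. The radius statement is trivial if $\Delta=0$. Otherwise the variables $\langle z_b,\Delta\rangle/\|\Delta\|$ are independent standard normals. With probability $1-\delta$, the tilt $\theta_j$ that maximizes $\langle\theta_j,\Delta\rangle$ therefore satisfies $\langle\theta_j,\Delta\rangle\ge\lambda q\|\Delta\|$.

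The index $j$ is independent of the data in step 2. Apply Lemma 5 to that run with $R=\|\Delta\|$. With probability at least $1-2\delta$,
$$\lambda q\|\Delta\|\le a_j+(e_j+\nu)\|\Delta\|+\frac{\nu s_j^2}{2\|\Delta\|}.$$
Hence either $\|\Delta\|\le s_j$ or $(\lambda q-e_j-2\nu)\|\Delta\|\le a_j$. In both cases $\|\Delta\|\le r_j\le\hat r$.

Now condition on steps 1–3, on the event $\|\Delta\|\le\hat r<\infty$. Apply Lemma 5 with $R=\hat r$ to the three remaining runs. Outside an event of probability $3\delta$, we get $\pm\tau\langle v,\Delta\rangle\le U_\pm$ and, under (a), $\Psi(\bar y)\le\frac1n\sum_t\Psi(y_t)\le U_0$. The total failure probability is at most $5\delta=\gamma$. ∎

Reweighting the data cannot replace the tilt. Take $h(x,\zeta)=\frac12\|x-\zeta\|^2$, with $\zeta$ and the initial point in the hyperplane $u^\perp$ for a unit vector $u$. SGD stays in $u^\perp$, and so does every resampled or reweighted replicate. Compare the loss
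$$\tfrac12\|x-\langle u,x\rangle u-\zeta\|^2+\tfrac12\chi\,(\langle u,x\rangle-A)^2,\qquad\chi\sim\text{Bernoulli}(\pi).$$
It satisfies Assumption 1(b) with the same $\sigma$, and its minimizer has $\langle u,x^*\rangle=A$. With probability at least $1-n\pi$, all the runs receive identical answers under the two losses. Let $\pi\to0$ and then $A\to\infty$. Any honest set computed from these runs is unbounded with probability at least $1-\gamma$, for every $n$, although the problem has condition number one.

### 4.3 From a Hidden Minimizer to the Lower Bound

Brieden et al. (2001) show that the radius of a convex body is hard to approximate, because a long thin spike in a random direction escapes detection. We attach such a spike to the epigraph of $H$. An undetectable tilt then moves the minimizer to its tip.

**Proof of Theorem 3.** *Construction.* Let $H_0(x)=\frac12x^\top Gx$ and $Q(\theta)=\theta^\top G^{-1}\theta$, so the convex conjugate of $H_0$ is $Q/2$. Set
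$$\pi=\frac1{20n},\qquad\ell^2=\frac{\sigma^2\pi}2,\qquad c=\frac{\ell^2T}{64K^2}.$$
Let $Z$ have independent random signs as its coordinates in an eigenbasis of $G$. Define
$$p=\frac{\sqrt c}2\left(\frac{G^{-1}v}{\sqrt{Q(v)}}+\frac{G^{-1/2}Z}K\right),\qquad\theta_p=\frac{\ell p}{\|p\|}.$$
We have $\|G^{-1/2}Z\|=\sqrt T$ and $\|G^{-1}v\|/\sqrt{Q(v)}\le\|G^{-1}\|^{1/2}\le\sqrt T/(32K)$. Therefore
$$\ell\|p\|\ge2c,\qquad Q(\theta_p)\le c/16. \tag{3}$$

Let $H_p$ be the conjugate of
$$f_p(\theta)=Q(\theta)/4+\max\{Q(\theta)/4,\ \langle\theta,p\rangle-c\}.$$
Since $f_p$ is strongly convex and $f_p(0)=0$, the function $H_p$ is convex and nonnegative with Lipschitz gradient. The alternative problem has loss
$$H_p(x)+\langle\zeta-\chi\theta_p/\pi,\ x\rangle,$$
with an independent $\chi\sim\text{Bernoulli}(\pi)$ for each observation. Its gradient covariance is at most $\sigma^2I$, and its objective is $H_p-\langle\theta_p,\cdot\rangle$. By (3), the second branch of $f_p$ is strictly active at $\theta_p$. The minimizer is thus $x_p=\nabla f_p(\theta_p)=p+\frac12G^{-1}\theta_p$.

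*Indistinguishability.* Consider a query $y$, and put $\theta=Gy$. If $\langle G^{-1/2}\theta,Z\rangle\le K\sqrt{Q(\theta)}$, then
$$\langle\theta,p\rangle\le\sqrt{cQ(\theta)}\le c+Q(\theta)/4 .$$
In that case $f_p\ge Q/2$ holds with equality at $\theta$, so $y\in\partial f_p(\theta)$. It follows that $H_p$ and $H_0$ have the same value and gradient at $y$.

Run the procedure on both problems with the same $\zeta_i$ and the same seed. Its queries on the original problem are independent of $Z$. By Hoeffding's inequality, outside an event of probability $Ne^{-K^2/2}+e^{-K^2/8}\le1/20$, all these queries meet the condition above and
$$\langle G^{-1/2}v,Z\rangle\ge-\tfrac K2\sqrt{Q(v)}. \tag{4}$$
All the $\chi_i$ vanish with probability at least $19/20$. Hence, with probability at least $0.9-2\gamma$, inequality (4) holds and the two executions give one report that is correct for both problems.

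*Separation.* The original minimizer is $0$. By (3) and (4),
$$\|x_p\|\ge\frac{\langle x_p,p\rangle}{\|p\|}\ge\frac{2c}\ell,\qquad\langle v,x_p\rangle\ge\Big(\frac14-\frac18\Big)\sqrt{cQ(v)} .$$
At any point $x$, the two optimality gaps add up to
$$H_0(x)+H_p(x)-\langle\theta_p,x\rangle+f_p(\theta_p)\ge-Q(\theta_p)/2+c\ge c/2 .$$
The common report must therefore have $\hat r\ge c/\ell$, $|\mathcal I|\ge\sqrt{cQ(v)}/8$ or $\hat\varepsilon\ge c/4$, respectively. Substituting $c$ and $\ell$ proves the theorem. ∎

## 5 Application in Optimization with Exact Gradients

Even without noise, a small gradient certifies neither the gap nor the distance unless a curvature bound or a radius is known. Random tilts remove this requirement at logarithmic cost.

Suppose a deterministic solver reduces the gradient norm of $H-\langle\theta,\cdot\rangle$ by any factor $F\ge2$ in at most $A\log F$ queries, for every tilt and starting point. If $H$ is smooth and strongly convex with condition number $\kappa$, Lan et al. (2023) achieve $A=O(\sqrt\kappa)$ without knowing any problem constant.

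Fix $\varepsilon>0$ and a positive $\lambda_0\ge\|\nabla H(\hat x_0)\|$. Draw $z$ uniformly from the unit sphere, and put
$$b=2d/\gamma,\qquad\lambda_k=\lambda_0b^{-2^k},\qquad q_k=\gamma2^{-k}/\sqrt d\qquad(k\ge1).$$
Round $k$ has three steps.

1. Starting from $\hat x_{k-1}$, find $\hat x_k$ with $\|\nabla H(\hat x_k)\|\le\lambda_k$.
2. Starting from $\hat x_k$, find $y_\pm$ with $\|\nabla H(y_\pm)\mp\lambda_kz\|\le\lambda_kq_k/2$.
3. Stop and return $\hat x_k$ if $\rho_k:=\dfrac2{\lambda_kq_k}\max_\pm\langle\nabla H(y_\pm),y_\pm-\hat x_k\rangle\le\varepsilon$.

**Theorem 6.** *(i) For every convex $H$ with a minimizer $x^*$, the probability that this rule stops with $\|\hat x_k-x^*\|>\varepsilon$ is at most $\gamma$. If $H$ is $\mu$-strongly convex and the solver has the stated rate, the rule stops within*
$$O\Big(A\log\Big(\frac{2d}\gamma+\frac{\lambda_0}{\mu\varepsilon}\Big)\Big)$$
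*queries.*

*(ii) For every deterministic first-order method, there is a smooth $H$ with $\frac12I\preceq\nabla^2H\preceq\frac32I$ on which the first $d$ answers certify nothing. They are consistent with convex functions whose minimum is arbitrarily low and whose minimizers are all arbitrarily far away.*

**Proof.** (i) The vectors $\Delta_k=x^*-\hat x_k$ do not depend on $z$, and $\mathbb P(|\langle z,u\rangle|<t)\le t\sqrt d$ for each unit vector $u$. With probability at least $1-\gamma$, we therefore have $|\langle z,\Delta_k\rangle|\ge q_k\|\Delta_k\|$ for all $k$. For the appropriate sign,
$$0\le\langle\nabla H(y_\pm),y_\pm-x^*\rangle\le\langle\nabla H(y_\pm),y_\pm-\hat x_k\rangle-\tfrac12\lambda_kq_k\|\Delta_k\| ,$$
so $\|\Delta_k\|\le\rho_k$. The same argument applies to subgradients.

Under strong convexity, $\|\nabla H(y_\pm)\|\le3\lambda_k/2$ and $\|y_\pm-\hat x_k\|\le5\lambda_k/(2\mu)$. Since $1/q_k\le b^k\le b^{2^{k-1}}$, we get $\rho_k\le8\lambda_0b^{-2^{k-1}}/\mu$. Round $k$ costs $O(A2^k\log b)$ queries. Summing up to the first $k$ for which the bound on $\rho_k$ is at most $\varepsilon$ gives the claim.

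(ii) We may assume that the queries $y_1,\dots,y_d$ are distinct. Start from $\frac12\|x\|^2$ and answer adaptively. If the gradient at $y_t$ lies in the span of the earlier gradients, choose $u$ outside that span and add $\epsilon\,\varphi(x)\langle u,x-y_t\rangle$ to the function. Here $\varphi$ is smooth and compactly supported, equals one near $y_t$, and vanishes near the earlier queries. Take $\epsilon>0$ so small that the Hessian changes by at most $2^{-t-1}$.

The final $H$ has the stated curvature and agrees with every answer. Its gradients $\theta_1,\dots,\theta_d$ at the queries are linearly independent. For all large $R$, the convex function
$$\max\Big\{-R,\ \max_t\big(H(y_t)+\langle\theta_t,x-y_t\rangle\big)\Big\}$$
gives the same answers. By independence, some direction has negative inner product with every $\theta_t$, so the minimum is $-R$. The set of minimizers recedes to infinity as $R\to\infty$. ∎

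## Appendix A. Useful Lemmas and Remaining Proofs

### A.1 Proof of Theorem 2

*A one-step inequality.* Assumption 2 gives $\|\nabla\Psi\|^2\le\bar\sigma^2+L\Psi$ almost everywhere. Thus $\sqrt{\bar\sigma^2+L\Psi}$ is $L/2$-Lipschitz, and
$$\Psi(x)\le\bar\sigma\|x-x^*\|+\tfrac L4\|x-x^*\|^2. \tag{5}$$
By induction, all second moments below are finite. From (5) we also get $\omega(\theta)\ge(\|\theta\|-\bar\sigma)_+^2/L$, so $\|\theta\|^2\le2\bar\sigma^2+2L\omega(\theta)$.

Fix a tilt and write $D=D(\theta)$. Let
$$u_t=\mathbb E\|S_t\|^2,\qquad p_t=\mathbb E\Psi(y_t),\qquad\alpha_t=\mathbb E\langle g_t,y_t-\hat x\rangle .$$
Expanding $\|S_t\|^2$ in (1) gives
$$\alpha_t=\mathbb E\langle\theta,y_t-\hat x\rangle+\frac{\eta_t}2(u_{t-1}-u_t)+\frac{\eta_t}2\mathbb E\|g_t-\theta\|^2 .$$
The first term is at most $(p_t+D)/4$ by the definition of $\omega$. Since $4\omega(\theta)\le\omega(4\theta)$, we have $\mathbb E\|g_t-\theta\|^2\le6\bar\sigma^2+2Lp_t+LD$. Convexity gives $p_t\le\alpha_t+D$. Both tunings satisfy $\eta_tL\le1/4$, so rearranging yields
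$$p_t-D\le\alpha_t\le\eta_t(u_{t-1}-u_t)+6\eta_t\bar\sigma^2+2D. \tag{6}$$

*The negative part of $a$.* With $\xi_t$ as in Lemma 5, convexity gives
$$\langle g_t,y_t-\hat x\rangle\ge\langle\xi_t,y_t-\hat x\rangle-N_t .$$
Here $N_t=\Psi(\hat x)$ under (a), and $N_t=h(\hat x,\zeta_t)-h(x^*,\zeta_t)-\langle\xi_t,\hat x-x^*\rangle$ under (b). In both cases $N_t\ge0$ has mean $\Psi(\hat x)$. Hence
$$\mathbb Ea_+\le\mathbb Ea+D+\sigma\sqrt{\mathbb Es^2/n}. \tag{7}$$

*Constant gains.* In part (i), inequality (6) gives $u_t-u_{t-1}\le9\bar\sigma^2$, and summing it gives $\mathbb Ea\le8\Lambda$. Using (7),
$$\mathbb Ee^2\le9\bar\sigma^2/n,\qquad\mathbb Es^2\le9r_0^2,\qquad\mathbb Ea_+\le12\Lambda .$$

*Increasing gains.* In part (ii), put $m=n/(C_0d)$ and $j=n-t+m$. Inequality (5) forces $L\ge2\mu$, so $j\ge m\ge128$. Quadratic growth gives
$$\eta_t^2u_{t-1}=\mathbb E\|y_t-\hat x\|^2\le\frac4\mu\big(p_t+\Psi(\hat x)\big)\le\frac4\mu(\alpha_t+2D). \tag{8}$$
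Combining (6) and (8),
$$u_t\le(1-4/j)u_{t-1}+6\bar\sigma^2+\mu Dj/4 .$$
Since $(1-4/j)(j+1)\le j-3$ and $(1-4/j)(j+1)^2\le j^2-2j$, induction on $t$ gives
$$u_t\le2\bar\sigma^2j+\mu Dj^2/8. \tag{9}$$

We have $D\le\Lambda+16\|\theta\|^2/\mu$. Take $t=n$ in (9), and average over $z_b$ for the random tilts. Every run then satisfies $\mathbb Ee^2\le7\sigma^2/n$, whatever the value of $C_0\ge1$.

Next sum (6) by parts, using (9) and $\eta_{t+1}-\eta_t\le32/(\mu j^2)$. For a fixed tilt this gives
$$\mathbb Ea\le\frac{160\bar\sigma^2}{\mu n}\sum_{t=1}^n\frac1{n-t+m}+6D\le\frac{160\bar\sigma^2}{\mu n}\big(1+\log(1+C_0d)\big)+6D .$$
After averaging over $z_b$, the right side is at most $C\Lambda$. Then (8) gives $\mathbb Es^2\le C\Lambda/\mu\le Cr_0^2$, and (7) gives $\mathbb Ea_+\le C\Lambda$.

*Conclusion.* In both parts, $\lambda=C_0\Lambda/r_0$ and $\mathbb Ee^2\le9(\Lambda/r_0)^2$. Apply Markov's inequality to the three statistics of all $2B+3$ runs. With probability at least $1-\gamma$, every run has
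$$e+2\nu\le C_1\Lambda/r_0,\qquad s\le Cr_0,\qquad a\le C\Lambda,$$
where $C_1$ does not depend on $C_0$. Choose $C_0=\max\{1,2C_1/q\}$. Then $r_0\le\hat r\le Cr_0$, and so $U_+,U_-,U_0\le C\Lambda$. Since $q\ge\delta^{1/B}$, all constants are polynomial in $1/\gamma$. ∎

### A.2 The Pilot and Adaptation to Unknown Curvature

We use a standard bound for SGD.

**Lemma 7.** *Let $H$ be convex, with unbiased stochastic subgradients satisfying Assumption 2, and let $\Psi(x)\ge\frac\mu2\|x-x^*\|^2$. Let $n$ be even and $\eta=20\log n/(\mu n)\le1/L$. The average $\hat x$ of the constant-step iterates $x_{n/2},\dots,x_{n-1}$ satisfies*
$$\mathbb E\Psi(\hat x)\le\frac{\mu\|x_0-x^*\|^2}{n^5}+\frac{30\bar\sigma^2\log n}{\mu n}.$$

**Proof.** With $d_t=\mathbb E\|x_t-x^*\|^2$,
$$d_{t+1}\le d_t-\eta\mathbb E\Psi(x_t)+\eta^2\bar\sigma^2\le(1-\eta\mu/2)d_t+\eta^2\bar\sigma^2 .$$
The second inequality gives $d_{n/2}\le n^{-5}d_0+2\eta\bar\sigma^2/\mu$. Summing the first gives $\mathbb E\Psi(\hat x)\le2d_{n/2}/(\eta n)+\eta\bar\sigma^2$. ∎

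To remove $\mu$ from the tuning of Theorem 2(ii), consider the $J=O(\log n)$ powers of two $\mu'$ in $[1/(2n),n]$. For each, run this pilot and then Algorithm 1, with $\mu'$ in place of $\mu$, error level $\gamma/J$, and $\sigma^2$ enlarged to $61\sigma^2\log n/\gamma$. Report the smallest ball, interval and gap bound. A union bound preserves Theorem 1.

Suppose $\mu$, $1/\mu$ and $\|x_0-x^*\|/\sigma$ are at most $n$. Some guess lies in $[\mu/2,\mu]$. Once $n$ exceeds $Ld/\mu$ by a suitable power of $\log n$, Lemma 7 shows that its pilot meets the requirement of Theorem 2(ii) with probability at least $1-\gamma$. The rates of that theorem then hold, up to powers of $\log n$, with probability at least $1-2\gamma$.

### A.3 Proof of Theorem 4

We use a classical one-step correction. The certified radius makes its remainder computable, which reduces the problem to inference on a scalar mean. For that last step we use an interval that is both conservative and asymptotically efficient, in the spirit of Romano and Wolf (2000).

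*Procedure.* Put $m=2\lfloor n/(20\log n)\rfloor$, $n'=n-3m$, $\delta=\gamma/(5+\log n)$ and $\tau=n^{-1/4}$. Return $\mathbb R$ if $n<3$ or $m=0$.

1. On $m$ observations, run the pilot of Lemma 7 with curvature guess $1/\log n$, once with $g$ and once with $g-\tau v$. Call the outputs $\hat x$ and $\hat x_\tau$, and set $w=(\hat x_\tau-\hat x)/\tau$.
2. On $m$ more, compute $\hat r$ by steps 1–3 of Algorithm 1, with $B=1$ and error level $5\delta$. Use the tuning of Theorem 2(i) with $\bar\sigma=\sigma+\log n$ and $\Lambda=n^{-9/10}$. Return $\mathbb R$ if $\hat r=\infty$. Otherwise set $\sigma_1=\sigma+M(\hat r+\tau\|w\|)$ and $\sigma_2=\sigma_1\|w\|$.
3. On $m$ more, let $\hat u$ be the average of $[g(\hat x+\tau w,\zeta_i)-g(\hat x,\zeta_i)]/\tau$. Set
$$b_1=\hat r\left(\|v-\hat u\|+\frac{M\tau\|w\|^2}2+\frac{2\sigma_1}{\tau\sqrt{m\delta}}\right)+\frac{M\|w\|\hat r^2}2 .$$
4. On the remaining $n'$ observations, compute the mean $\bar X$ and the unbiased sample variance $\hat V$ of $X_i=-\langle w,g(\hat x,\zeta_i)\rangle$. If $n'\delta^{11}<1$, set $b_2=\sigma_2/\sqrt{n'(\gamma-3\delta)}$. Otherwise set
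$$b_2=\frac{\Phi^{-1}\big(1-\frac{\gamma-5\delta}2\big)\big(\sqrt{\hat V}+\delta\sigma_2\big)+\delta\sigma_2}{\sqrt{n'}} .$$

Return $\mathcal J_n=\langle v,\hat x\rangle+\bar X\pm(b_1+b_2)$.

*Coverage.* By the proof of Theorem 1, $\|\Delta\|\le\hat r$ with probability at least $1-2\delta$. Condition on steps 1 and 2 within this event. Then
$$\langle v,\Delta\rangle-\mathbb EX_1=\langle v-\nabla^2H(\hat x)w,\Delta\rangle+\langle w,\nabla H(\hat x)+\nabla^2H(\hat x)\Delta\rangle .$$
Since $\nabla H(x^*)=0$, the last term is at most $M\|w\|\hat r^2/2$ in absolute value. Also $\|\mathbb E\hat u-\nabla^2H(\hat x)w\|\le M\tau\|w\|^2/2$, and $\langle\hat u,\Delta\rangle$ has standard deviation at most $2\sigma_1\hat r/(\tau\sqrt m)$. Chebyshev's inequality gives $|\langle v,\Delta\rangle-\mathbb EX_1|\le b_1$ with probability at least $1-\delta$.

It remains to show that $\mathbb P(|\bar X-\mathbb EX_1|>b_2)\le\gamma-3\delta$. The fourth central moment of $X_1$ is at most $\sigma_2^4$. Let $V$ be its variance. If $n'\delta^{11}<1$ or $V\le\delta^3\sigma_2^2$, Chebyshev's inequality suffices.

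Otherwise, the Berry–Esseen theorem with constant $1/2$ bounds the two-sided normal approximation error by $\sigma_2^3/(V^{3/2}\sqrt{n'})\le\delta$. Moreover $\operatorname{Var}\hat V\le\sigma_2^4/n'$, so $V\le\hat V+\delta^2\sigma_2^2$ with probability at least $1-\delta$. The error is at most $(\gamma-5\delta)+2\delta$. This proves (i).

*Length.* Write $\tilde O_P$ for bounds in probability up to powers of $\log n$. Let $\mu$ be the strong convexity constant. For large $n$, the curvature and second-moment guesses in steps 1 and 2 are valid.

The optimality gap of $H-\tau\langle v,\cdot\rangle$ is at least $\Psi/2-\tau^2/\mu$. The tilted problem therefore satisfies Assumption 2 uniformly in $\tau\le1$. Its minimizer is $x^*+\tau G^{-1}v+O(\tau^2)$. Lemma 7 now gives
$$\Psi(\hat x)=\tilde O_P(n^{-1}),\qquad\|w-G^{-1}v\|=\tilde O_P(n^{-1/4}),$$
and hence $\|v-\hat u\|=\tilde O_P(n^{-1/4})$.

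The tilts in step 2 have $D(\theta)=\tilde O_P(n^{-1})$, which is below $\Lambda$ with probability tending to one. The radius bound in Theorem 2(i) gives $\hat r=\tilde O_P(n^{-2/5})$. Thus $b_1=\tilde O_P(n^{-13/20})=o_P(n^{-1/2})$. Finally, $n'/n\to1$, $\delta\to0$, $n'\delta^{11}\to\infty$, $\sigma_2=O_P(1)$, and $\hat V\to v^\top G^{-1}\Sigma G^{-1}v$ in probability. This proves (ii). ∎
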